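# THE PRICE OF COORDINATEWISE DISSIPATIVITY IN NEURAL SDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dissipativity of a Neural SDE can be checked one coordinate at a time if the drift is split into coordinatewise damping and a component tangential to the Lyapunov level sets. We determine what this decomposition costs in approximation. Our setting is a quadratic Lyapunov function, a globally inward drift, dimension $d\ge2$, a finite horizon, and a constant invertible diffusion matrix shared by model and target. The target drift $\mu^\star$ is autonomous and locally Lipschitz.

Suppose that $\langle x,\mu^\star(x)\rangle$ is not a sum of univariate functions. Then decomposed models stay a positive distance from the target in total variation. Moreover, a decomposed model with linear-growth constant $\Lambda$ has path error at least $c/\Lambda$ with probability at least $c$, under every coupling. Nevertheless, time-dependent decomposed models approximate every dissipative target pathwise, with no loss in the dissipation rate. For smooth, strictly dissipative targets started away from the origin, they attain error $C/\Lambda$ at any fixed confidence level, under a suitable coupling. The order $1/\Lambda$ is therefore exact.

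## 1 INTRODUCTION

### 1.1 Background and Contributions

Anonymous (2027) equips Neural SDEs with a Foster–Lyapunov condition and proves a path approximation theorem for the resulting models. Checking the condition on a grid takes exponentially many points in the dimension. Section 3.3 of that paper therefore introduces a normal–tangential decomposition. Dissipation is enforced separately in each coordinate, and all interactions are carried by a drift that conserves the Lyapunov function. The sampling cost becomes linear in the dimension, and the paper uses this architecture for all its real datasets.

Its approximation theorem (Theorem 3.6 there) assumes that the model coefficients converge locally uniformly to those of the target. For decomposed models this assumption can fail even when the target is a two-dimensional Ornstein–Uhlenbeck process. The obstruction is that $\langle x,\mu(t,x)\rangle$ is a sum of univariate functions, a property that survives pointwise limits. This leaves open whether the *conclusion* of the theorem holds for decomposed models, and at what cost.

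We answer both questions for a quadratic Lyapunov function, a globally inward drift, and shared nondegenerate additive noise in dimension $d\ge2$. Our contributions are:

1. **A lower bound.** Suppose the model's dissipation has interactions of order at most $r<d$ and the target's does not. Then approximation in total variation is impossible, and path accuracy $\varepsilon$ at high confidence requires a growth constant of order at least $1/\varepsilon$. This covers all Borel time-dependent drifts of linear growth and all couplings.
2. **Path universality.** Time-dependent decomposed models, which have $r=1$, approximate every autonomous locally Lipschitz dissipative target under synchronous coupling. The convergence is uniform over moment-bounded initial laws.
3. **The exact order.** For smooth, strictly dissipative targets and initial laws with no atom at the origin, a suitable coupling matches the lower bound up to a constant.

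Thus, for targets as in item 3 whose dissipation has interactions of full order, allowing interactions among $d-1$ coordinates improves the error by at most a constant factor over allowing none.

### 1.2 Related Work

Approximation theorems for constrained neural dynamics usually proceed through the coefficients. Examples are hard-constrained networks (Min & Azizan, 2024), stochastic port-Hamiltonian networks (Di Persio et al., 2026), and Anonymous (2027), which is the closest work to ours. Kwossek et al. (2025) prove universality of Neural SDEs with a linear-growth constant that does not depend on the accuracy. We show that under the decomposition universality survives, while this constant must diverge, and we find the rate.

For deterministic flows, a small family of vector fields can generate a dense family of maps (Li et al., 2019; Duan & Cai, 2023). Cai & Tai (2026) characterize this property for one nonlinearity with affine controls, using Lie brackets of fields available with both signs. Here damping cannot be reversed, the whole path must be followed, and noise erases fine spatial structure.

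It is classical that large oscillating drifts can produce new effective terms (Bensoussan et al., 1978; Briane & Gérard, 2012). Our construction uses the mechanism of Brownian ratchets (Reimann, 2002; Blanchet et al., 2009), with the ratchet designed to obey the coordinatewise constraints. Our coupling combines dithering (Schuchman, 1964) with the idea of Zhai (2018) of absorbing a bounded vector into a Gaussian through the inequality of Talagrand (1996). We know of no earlier universality theorem or lower bound for the decomposed class.

## 2 PRELIMINARIES

Fix $d\ge2$, $T>0$, $\alpha>0$, and an invertible matrix $\sigma\in\mathbb R^{d\times d}$. The model and the target are

$$dX_t=\mu(t,X_t)\,dt+\sigma\,dB_t,\qquad dX^\star_t=\mu^\star(X^\star_t)\,dt+\sigma\,dB^\star_t,\qquad 0\le t\le T, \tag{1}$$

both with initial law $\nu$. A drift is *dissipative* if

$$\langle x,\mu(t,x)\rangle\le-\alpha\|x\|^2\qquad\text{for all }(t,x). \tag{2}$$

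Up to a factor $2$ in $\alpha$, this is the condition that Anonymous (2027) imposes on the selected coordinates in its real-data experiments. We take all coordinates to be selected. A drift is *strictly dissipative* if the inequality is strict for $x\ne0$. We call $\langle x,\mu\rangle$ the *radial power*. Throughout, $\mu^\star$ is locally Lipschitz and dissipative.

Model drifts are Borel with linear growth, so both equations have unique non-explosive strong solutions (Veretennikov, 1981, and localization). By Girsanov's theorem, both path laws are equivalent to the law $\mathbb W_\nu$ of $X_0+\sigma B$ (Liptser & Shiryaev, 2001, Chapter 7).

A *coupling* is any joint law of the two paths. It is *synchronous* if $X_0=X_0^\star$ and $B=B^\star$. We write $\|\cdot\|_\infty$ for the supremum norm of a path and $\mathbb T=\mathbb R/\mathbb Z$.

A function $s$ on $\mathbb R^d$ is *$r$-additive* if it is a sum of functions that each depend on at most $r$ coordinates. Let $z^I$ be $z$ with the coordinates outside $I$ set to zero. The mixed differences of $s$ and their inversion formula are

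$$\Delta_Js(y,z):=\sum_{I\subseteq J}(-1)^{|I|}s(y+z^I),\qquad s(x)=\sum_{J\subseteq\{1,\dots,d\}}(-1)^{|J|}\Delta_Js(0,x). \tag{3}$$

Hence $s$ is $r$-additive exactly when $\Delta_Js\equiv0$ for all $|J|=r+1$. If such an $s$ is Borel and locally bounded, equation 3 supplies summands with the same properties.

## 3 MAIN RESULTS

### 3.1 Decomposed Models

The linear sampling cost in Anonymous (2027, Section 3.3) comes from residuals that each depend on time and one coordinate. We formalize this by a small class for the constructions and larger classes for the lower bounds.

**Definition 3.1** (Decomposed and order-$r$ models)**.** Let $\Lambda\ge1$, and consider Borel drifts with $\|\mu(t,x)\|\le\Lambda(1+\|x\|)$. The class $\mathcal D_r(\Lambda)$ consists of those that are dissipative and have $r$-additive radial power for every $t$. The class $\mathcal D_{\rm dec}(\Lambda)$ consists of those of the form

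$$\mu(t,x)=-\sum_{i=1}^d\big(\alpha+\lambda_i(t,x_i)\big)x_ie_i+K(t,x)x, \tag{4}$$

where $\lambda_i\ge0$ and $K=-K^\top$ are smooth.

The term $Kx$ is the skew-symmetric tangential parameterization of Anonymous (2027, Appendix A.9). We have

$$\mathcal D_{\rm dec}(\Lambda)\subseteq\mathcal D_1(\Lambda)\subseteq\dots\subseteq\mathcal D_d(\Lambda),$$

and the last class imposes only the joint condition. The radial power of an order-$r$ model can be tabulated on $r$-dimensional grids.

### 3.2 Lower Bounds

The first obstruction does not depend on the growth constant.

**Proposition 3.2** (Total Variation Gap)**.** *Let $1\le r<d$, and suppose that $\langle x,\mu^\star(x)\rangle$ is not $r$-additive. For every $\nu$, the total variation distance between the laws of $X$ and $X^\star$ is bounded away from zero over $\mu\in\bigcup_\Lambda\mathcal D_r(\Lambda)$.*

The proof is given in Appendix A.1. By Pinsker's inequality, both relative entropies are also bounded away from zero. For pathwise error, the obstruction is quantitative.

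**Theorem 3.3** (Lower Bound for Every Coupling)**.** *Let $1\le r<d$, and suppose that $\langle x,\mu^\star(x)\rangle$ is not $r$-additive. For every $\nu$ there is $c>0$ such that, for all $\Lambda\ge1$, all $\mu\in\mathcal D_r(\Lambda)$, and all couplings,*

$$\mathbb P\Big(\|X-X^\star\|_\infty>\frac c\Lambda\Big)\ge c. \tag{5}$$

The proof is given in Appendices A.2 and A.3. Below the length scale $1/\Lambda$, noise dominates the model drift. If the paths were much closer than this, the energy dissipated by the model could be read off the target path by an $r$-additive functional. A martingale argument identifies that functional with the target's own dissipation, and Cameron–Martin shifts give a contradiction.

### 3.3 Path Universality and the Exact Order

We first approximate drifts of the form

$$\bar\mu(x)=-(\alpha+m(x))x+\Omega(x)x,\qquad m>0\text{ and }\Omega=-\Omega^\top\text{ smooth on }\mathbb R^d. \tag{6}$$

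Let $\bar X$ be the corresponding solution, with diffusion matrix $\sigma$ and initial law $\nu$.

**Proposition 3.4** (Approximation by Pulses)**.** *Given $\bar\mu$ as in equation 6 and $R>0$, there are $C,\delta_0>0$ and drifts $\mu_\delta\in\mathcal D_{\rm dec}(C/\delta)$, $0<\delta\le\delta_0$, such that, for every $\nu$ and $\varepsilon\in(0,1)$,*

$$\mathbb P\big(\|X-\bar X\|_\infty>\varepsilon,\ \|\bar X\|_\infty\le R\big)\le\begin{cases}C\delta/\varepsilon^2&\text{under synchronous coupling,}\\ C\delta^2/\varepsilon^2&\text{under a suitable coupling.}\end{cases} \tag{7}$$

The proof is given in Appendices A.4–A.6. The extra damping of coordinate $i$ acts in brief pulses, mainly on thin slabs spaced $\delta$ apart. Just before the damping, the tangential drift moves probability into or out of those slabs. The amount moved can depend on the whole state, so the *mean* dissipation need not be additive.

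**Theorem 3.5** (Path Universality)**.** *For every locally Lipschitz dissipative $\mu^\star$ there are drifts $\mu_n\in\bigcup_\Lambda\mathcal D_{\rm dec}(\Lambda)$, with the same $\alpha$, such that under synchronous coupling*

$$\sup_{\nu:\ \int\|x\|^2d\nu\le m_0}\mathbb P_\nu\big(\|X^n-X^\star\|_\infty>\varepsilon\big)\longrightarrow0\qquad\text{for all }\varepsilon>0,\ m_0<\infty. \tag{8}$$

This is the conclusion of Anonymous (2027, Theorem 3.6). It holds here even for targets to which no sequence of decomposed drifts converges.

For a class of drifts $\mathcal C$, let $\operatorname{err}_\gamma(\mathcal C)$ be the infimum of those $\varepsilon$ for which some $\mu\in\mathcal C$ and some coupling satisfy $\mathbb P(\|X-X^\star\|_\infty>\varepsilon)\le\gamma$.

**Theorem 3.6** (Exact Order)**.** *Let $\mu^\star$ be smooth and strictly dissipative, and let $\nu(\{0\})=0$. For every $\gamma\in(0,1)$ there is $C_\gamma$ such that $\operatorname{err}_\gamma(\mathcal D_{\rm dec}(\Lambda))\le C_\gamma/\Lambda$ for all large $\Lambda$. Synchronous coupling achieves $C_\gamma/\sqrt\Lambda$.*

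*If, in addition, $\langle x,\mu^\star(x)\rangle$ is not $r$-additive, where $1\le r<d$, then for every sufficiently small $\gamma$ and all large $\Lambda$,*

$$\frac c\Lambda\le\operatorname{err}_\gamma(\mathcal D_r(\Lambda))\le\operatorname{err}_\gamma(\mathcal D_{\rm dec}(\Lambda))\le\frac{C_\gamma}\Lambda. \tag{9}$$

Both theorems are proved in Appendix A.7, where we also show that $\lambda_i$ and $K$ can be replaced by neural networks.

## 4 EXAMPLES

### 4.1 Linear Friction

In the scaling experiment of Anonymous (2027), the velocity has drift $(-\Gamma+\Omega)x$, with $\Gamma$ diagonal and $\Omega$ skew-symmetric. For $\Gamma\succeq\alpha I$, this drift already has the form of equation 4. That experiment therefore cannot reveal an approximation cost.

Now let $\Gamma\succ\alpha I$ be symmetric, with $\Gamma_{ij}\ne0$ for some $i\neq j$. The radial power $s(x)=-x^\top\Gamma x$ satisfies $\Delta_{\{i,j\}}s(y,z)=-2\Gamma_{ij}z_iz_j$. Proposition 3.2 and Theorem 3.6 then apply to the velocity process with $r=1$. Joint enforcement represents the same process exactly, with a fixed growth constant.

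### 4.2 Interactions of Full Order

Let $\mu^\star(x)=-(\alpha+1+e^{-\|x\|^2})x$. This drift is smooth, globally Lipschitz, and strictly dissipative. With $\varphi(u)=ue^{-u}$,

$$\partial_1\cdots\partial_d\langle x,\mu^\star(x)\rangle=-2^dx_1\cdots x_d\,\varphi^{(d)}(\|x\|^2)\not\equiv0.$$

Theorem 3.6 thus applies with $r=d-1$. Since the drift commutes with rotations, no orthogonal change of coordinates removes the cost.

## 5 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

In the setting of Section 2, coordinatewise enforcement preserves pathwise universality but not universality in total variation. For the non-additive targets of Theorem 3.6, accuracy $\varepsilon$ costs a growth constant of exact order $1/\varepsilon$.

The exact order concerns the best coupling. For synchronous coupling, a gap remains between $\Lambda^{-1}$ and $\Lambda^{-1/2}$. Our approximating models depend on time, so only the lower bounds apply to time-homogeneous architectures. We do not treat learned or degenerate diffusions, other Lyapunov functions, or the dependence of the constants on $d$. Finally, these are approximation results, and we do not claim that training finds the pulsed models.

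## A PROOF APPENDIX

Constants $c,C>0$ may change from line to line. They never depend on $n$ or $\delta$.

### A.1 Additive Path Functionals and Proof of Proposition 3.2

Call a path functional *$r$-additive* if it is a finite sum of measurable functionals that each depend on at most $r$ coordinate paths.

**Lemma A.1.** *Let $s$ be continuous, and let $Q=(-R,R)^d$ satisfy $\nu(Q)>0$. Suppose that $r$-additive functionals $G_n(\omega)$ converge to $\int_0^Ts(\omega_t)dt$ in $\mathbb W_\nu$-measure on the set of paths that stay in $Q$. Then $\Delta_Js(y,y'-y)=0$ for all $y,y'\in Q$ and $|J|=r+1$.*

*Proof.* Let $z$ be a piecewise linear path with $z_0=0$. Each summand of $G_n$ ignores some coordinate in $J$, so

$$\sum_{I\subseteq J}(-1)^{|I|}G_n(\omega+z^I)=0.$$

By the Cameron–Martin theorem, translation by $z^I$ takes $\mathbb W_\nu$ to an equivalent measure, and so preserves convergence in measure. Therefore

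$$\int_0^T\Delta_Js(\omega_t,z_t)\,dt=0 \tag{10}$$

for almost every $\omega$ in the open set of paths for which every $\omega+z^I$ stays in $Q$. The left side is continuous in $\omega$. Hence equation 10 holds for every path in that set that starts in the support of $\nu$.

Let $\omega$ move linearly from a point of $Q\cap\operatorname{supp}\nu$ to $y$ during $[0,\epsilon]$, and then stay there. Let $z$ vanish on $[0,\epsilon]$, move linearly to $y'-y$ during $[\epsilon,2\epsilon]$, and then stay there. All translates stay in the cube $Q$. Letting $\epsilon\to0$ proves the claim. ∎

*Proof of Proposition 3.2.* Suppose that the distance tends to zero along a sequence $\mu_n$. Let $Z^n$ be the density process of the model law with respect to the target law. Then $\mathbb E|Z^n_T-1|\to0$, so $\|Z^n-1\|_\infty\to0$ in probability by Doob's inequality. Since $Z^n$ is a continuous martingale, its quadratic variation

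$$\int_0^T(Z_t^n)^2\,\big\|\sigma^{-1}\big(\mu_n(t,X_t^\star)-\mu^\star(X_t^\star)\big)\big\|^2dt$$

also tends to zero in probability. It follows that the $r$-additive functionals $\int_0^T\langle\omega_t,\mu_n(t,\omega_t)\rangle dt$ converge to $\int_0^T\langle\omega_t,\mu^\star(\omega_t)\rangle dt$ in probability under the target law, and hence under $\mathbb W_\nu$. Lemma A.1 applies on every large cube and shows that $\langle x,\mu^\star(x)\rangle$ is $r$-additive, a contradiction. ∎

### A.2 Two Short-Time Estimates

Write $P_tf(x)=\mathbb Ef(x+\sigma B_t)$.

**Lemma A.2.** *Let $Z_t=x+\int_0^t\beta_udu+\sigma B_t$, where $\beta$ is adapted and $\|\beta\|\le b$. There are $c_0,C>0$, depending only on $d$ and $\sigma$, with the following property. Whenever $\eta:=b\sqrt t+\|x-x'\|/\sqrt t\le c_0$, every bounded Borel $f\ge0$ satisfies*

$$|\mathbb Ef(Z_t)-P_tf(x')|\le C\eta\,P_{3t}f(x').$$

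*Proof.* The claim is a pair of inequalities between measures, so we may take $f$ smooth with compact support. The Gaussian density gives $\|\nabla P_vg\|\le Cv^{-1/2}P_{2v}g$ for $g\ge0$. By Itô's formula, for such $g$ that are smooth and bounded,

$$|\mathbb Eg(Z_s)-P_sg(x)|\le Cb\int_0^s(s-u)^{-1/2}\,\mathbb EP_{2(s-u)}g(Z_u)\,du. \tag{11}$$

Let $\phi(s)=\mathbb EP_{2(t-s)}f(Z_s)$, a bounded function on $[0,t]$. Take $g=P_{2(t-s)}f$ in equation 11, and use $P_{2t-s}f\le2^{d/2}P_{2t}f$. This gives

$$\sup\phi\le2^{d/2}P_{2t}f(x)+2Cb\sqrt t\,\sup\phi.$$

For small $c_0$ we obtain $\sup\phi\le CP_{2t}f(x)$. Equation 11 with $g=f$ and $s=t$ now yields

$$|\mathbb Ef(Z_t)-P_tf(x)|\le Cb\sqrt t\,P_{2t}f(x).$$

Comparing densities shows that $P_{2t}f(z)\le CP_{3t}f(x')$ whenever $\|z-x'\|\le\sqrt t$. Apply this at $z=x$, and also in the gradient bound for $P_tf$ along the segment from $x$ to $x'$. ∎

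The next lemma is a standard exponential martingale bound in the style of Freedman (1975).

**Lemma A.3.** *Let finitely many $a_j\in[0,a]$ be $\mathcal F_{j+1}$-measurable, and put $\hat a_j=\mathbb E[a_j\mid\mathcal F_{j-1}]$. For $0<\gamma<1$,*

$$\mathbb P\Big(\Big|\sum_j(a_j-\hat a_j)\Big|>\gamma\Big(1+\sum_j\hat a_j\Big)\Big)\le4e^{-\gamma^2/(2a)}.$$

*Proof.* Let $\lambda=\pm\gamma/a$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

$$\mathbb E\big[e^{\lambda(a_j-\hat a_j)-|\lambda|\gamma\hat a_j}\mid\mathcal F_{j-1}\big]\le1.$$

The product of these exponentials over $j$ of one parity therefore has expectation at most one. Apply Markov's inequality at level $e^{|\lambda|\gamma/2}$, for both signs and both parities. ∎

### A.3 Proof of Theorem 3.3

Suppose the theorem fails. Then there are $\Lambda_n\geq1$, drifts $\mu_n\in\mathcal D_r(\Lambda_n)$, and couplings such that

$$\mathbb P(\|X^n-X^\star\|_\infty>\varepsilon_n)\to0,\qquad\varepsilon_n=\frac1{n\Lambda_n}.$$

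Put $b_n=2\sqrt n\,\Lambda_n$ and $h=h_n=\varepsilon_n/b_n$. Then $h\to0$ and

$$\eta_n:=b_n\sqrt h=\varepsilon_n/\sqrt h\to0.$$

Let $\mathcal F^n$ and $\mathcal F^\star$ be the natural filtrations of the two processes. Each driving Brownian motion can be recovered from its own solution. We assume no relation between the two filtrations.

Fix a cube $Q=(-R,R)^d$ with $\nu(Q)>0$. Let $\chi$ be a smooth radial cutoff with compact support and values in $[0,1]$, equal to one on $2Q$. Define

$$s_n(t,x)=-\alpha\|x\|^2-\langle x,\mu_n(t,x)\rangle,\qquad k_n=\chi s_n,\qquad A^n_t=\int_0^tk_n(u,X^n_u)\,du.$$

Define $s^\star$, $k^\star$, and $A^\star$ in the same way from the target. Dissipativity and the growth bound give

$$0\le k_n\le C\Lambda_n\le Ch^{-1/2}. \tag{12}$$

**Step 1: Energy balance.** Since $\chi$ is radial, there is a bounded smooth $g$ with $\nabla g=\chi(x)x$. Itô's formula gives

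$$M^n_t-A^n_t=\Theta_t(X^n),\qquad M^\star_t-A^\star_t=\Theta_t(X^\star), \tag{13}$$

where

$$\Theta_t(\omega)=g(\omega_t)-g(\omega_0)+\int_0^t\Big(\alpha\chi(\omega_u)\|\omega_u\|^2-\tfrac12\operatorname{tr}\big(\sigma\sigma^\top\nabla^2g(\omega_u)\big)\Big)du.$$

Here $M^n$ and $M^\star$ are continuous martingales for $\mathcal F^n$ and $\mathcal F^\star$ respectively, and their quadratic variations grow at rate at most $C$. The functional $\Theta$ is bounded and Lipschitz in the supremum norm. Thus $A_T^n$ is bounded in $L^4$, and $\Theta_t(X^n)-\Theta_t(X^\star)\to0$ in $L^2$.

**Step 2: Transfer to the target path.** For $u\ge h$, let $u^-=h(\lfloor u/h\rfloor-1)$, so that $h\le u-u^-<2h$. For $p\in\{1,3\}$ define

$$G^p_n(t,\omega)=\int_{h\wedge t}^t\big(P_{p(u-u^-)}k_n(u,\cdot)\big)(\omega_{u^-})\,du.$$

Let $\tilde X^n$ be $X^n$ with its drift switched off once $\|X^n\|\ge\sqrt n$. Its drift is bounded by $b_n$, and it equals $X^n$ with probability tending to one.

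Fix $t$. Apply Lemma A.3, with filtration $(\mathcal F^n_{jh})_j$, to

$$a_j=\int_{jh}^{(j+1)h}\mathbf 1_{\{u\le t\}}\,k_n(u,\tilde X_u^n)\,du\le Ch^{1/2},\qquad j\ge1.$$

The sum of the $a_j$ is $A_t^n+o_{\mathbb P}(1)$, which is bounded in probability. Since $\gamma$ in the lemma is arbitrary,

$$A^n_t=\int_{h\wedge t}^t\mathbb E\big[k_n(u,\tilde X^n_u)\mid\mathcal F^n_{u^-}\big]du+o_{\mathbb P}(1).$$

Apply Lemma A.2 conditionally on $\mathcal F^n_{u^-}$. Its conclusion holds simultaneously for all $x'$ within $\varepsilon_n$ of $\tilde X^n_{u^-}$. On the event $\|\tilde X^n-X^\star\|_\infty\le\varepsilon_n$, we may therefore take $x'=X^\star_{u^-}$. This gives

$$|A_t^n-G_n^1(t,X^\star)|\le C\eta_nG_n^3(t,X^\star)+o_{\mathbb P}(1). \tag{14}$$

**Step 3: Control of the wider kernel.** We claim that, with probability tending to one,

$$G_n^3(t,X^\star)\le C\big(1+G_n^1(t,X^\star)\big). \tag{15}$$

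By equivalence of laws, it suffices to prove this under $\mathbb W_\nu$. Split the integrals into blocks of length $H=h\lceil h^{-1/4}\rceil$. By equation 12, each block contributes at most $Ch^{1/4}$. In particular, we may discard the first block.

For $u\in[lH,(l+1)H)$ with $l\ge1$, condition on the path up to time $(l-1)H$. Put $v=u-(l-1)H\ge H$ and $v'=2(u-u^-)\le4h$. The conditional means of the integrands of $G_n^1$ and $G_n^3$ are $P_vk_n(u,\cdot)$ and $P_{v+v'}k_n(u,\cdot)$, both evaluated at $\omega_{(l-1)H}$.

On the set $\{\|\sigma^{-1}y\|^2\le v^2/v'\}$, the density of $\sigma B_{v+v'}$ is at most $e^{1/2}$ times that of $\sigma B_v$. The complement has probability at most $Ce^{-cv/v'}$. Hence

$$P_{v+v'}k_n\le2P_vk_n+Ch^{-1/2}\exp(-ch^{-1/4}),$$

and the last term tends to zero. Lemma A.3 with $\gamma=1/2$, applied to each of the two block sums, proves equation 15.

Insert equation 15 into equation 14. Since $\eta_n\to0$ and $A_t^n$ is bounded in probability, so is $G_n^1(t,X^\star)$. Therefore, for every $t$,

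$$A_t^n-G_n^1(t,X^\star)\to0\quad\text{in probability.} \tag{16}$$

**Step 4: Identification of the limit.** Let $D^n=A^n-A^\star$. Fix a partition $0=t_0<\dots<t_N=T$, and write $[Z]_j=Z_{t_{j+1}}-Z_{t_j}$. By Step 1,

$$[D^n]_j=[M^n]_j-[M^\star]_j+o_{L^2}(1). \tag{17}$$

The variable $D^n_{t_j}$ differs by $o_{L^2}(1)$ from $A^n_{t_j}-\int_0^{t_j}k^\star(X^n_u)du$, which is $\mathcal F^n_{t_j}$-measurable. Hence $\mathbb E\big(D^n_{t_j}[M^n]_j\big)\to0$.

For every $a>0$, equation 16 and the $L^4$ bound give

$$\limsup_n\big\|A^n_{t_j}-G_n^1(t_j,X^\star)\wedge a\big\|_{L^2}\le C/a.$$

Both $G_n^1(t_j,X^\star)\wedge a$ and $A^\star_{t_j}$ are $\mathcal F^\star_{t_j}$-measurable. Letting $a\to\infty$ shows that $\mathbb E\big(D^n_{t_j}[M^\star]_j\big)\to0$ as well.

Now expand $(D_T^n)^2=\sum_j[D^n]_j^2+2\sum_jD^n_{t_j}[D^n]_j$. The expectation of the second sum tends to zero. Since $A^n$ and $A^\star$ are nondecreasing, the first sum is at most $(A_T^n+A_T^\star)\max_j|[D^n]_j|$. By Cauchy–Schwarz, equation 17, and the Burkholder–Davis–Gundy inequality,

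$$\limsup_n\mathbb E(D^n_T)^2\le C\limsup_n\Big(\sum_j\mathbb E\big([M^n]_j^4+[M^\star]_j^4\big)\Big)^{1/4}\le C\max_j(t_{j+1}-t_j)^{1/4}.$$

The partition was arbitrary, so $D_T^n\to0$ in $L^2$. Together with equation 16, this shows that

$$G_n^1(T,\omega)\to\int_0^Tk^\star(\omega_t)\,dt\quad\text{in }\mathbb W_\nu\text{-measure.}$$

**Step 5: Contradiction.** Let $\pi$ clip each coordinate to $[-2R,2R]$. In the definition of $G_n^1(T,\cdot)$, replace $k_n(u,x)$ by $s_n(u,\pi(x))$. This function is $r$-additive, is bounded by $Ch^{-1/2}$, and equals $k_n$ on $2Q$. On paths that stay in $Q$, the functional therefore changes by at most $Ch^{-1/2}e^{-c/h}$.

Gaussian convolution preserves the property of depending only on a given set of coordinates, so the new functional is $r$-additive. Since $k^\star=s^\star$ on $Q$, Lemma A.1 applies to $s^\star$. As $R$ can be arbitrarily large, $s^\star$ is $r$-additive. So is $\langle x,\mu^\star(x)\rangle=-\alpha\|x\|^2-s^\star(x)$, a contradiction. ∎

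### A.4 Construction of a Pulse

Let $F(x,s,y)$ be a vector field with parameter $x\in\mathbb R^d$, fast time $s\in[0,L]$, and phase $y\in\mathbb T^d$. For a standard Brownian motion $\Xi$, let $Y$ solve

$$dY_s=F(x,s,Y_s)\,ds+\sigma\,d\Xi_s,\qquad Y_0=y.$$

Define the displacement and its mean by

$$\Phi(x,y,\Xi)=\int_0^LF(x,s,Y_s)\,ds,\qquad\bar F(x)=\int_{\mathbb T^d}\mathbb E\Phi(x,y,\Xi)\,dy. \tag{18}$$

Suppose that $F$ and all its derivatives are bounded. Since $Y-\sigma\Xi$ solves an ordinary differential equation, $\Phi$ and its derivatives in $(x,y)$ are then bounded uniformly in the noise path.

**Lemma A.4.** *Let $m>0$ be smooth and let $R>0$. There are $L,\theta>0$ and a field*

$$F(x,s,y)=-\sum_i\lambda_i(x_i,s,y_i)x_ie_i+K(x,s,y)x$$

*with the following properties. The functions $\lambda_i\ge0$ and $K=-K^\top$ are smooth, vanish for $s\notin(0,L)$, and have compact support in $x_i$ and $x$ respectively. Moreover,*

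$$\bar F(x)=-\theta m(x)x+\bar K(x)x\qquad\text{for }\|x\|\le R+1,$$

*where $\bar K$ is smooth, skew-symmetric, and compactly supported.*

*Proof.* We use $d$ consecutive stages of length $2\ell$, so $L=2d\ell$. In stage $i$, the field depends on the phase only through $y_i$. If $Y_0$ is uniform on $\mathbb T^d$, the displacement during the earlier stages is independent of $Y_0^i$. Hence $Y^i$ is uniform when stage $i$ begins.

We describe that stage with its time shifted to $[0,2\ell]$, and write $y$ for $y_i$. Let $a=(\sigma\sigma^\top)_{ii}$, and let $\mathsf H_s$ be the heat semigroup on $\mathbb T$ with generator $\frac a2\partial_y^2$.

**A response function.** The ratio $\rho(x)=m(x)/m(x_ie_i)$ maps the ball $\|x\|\le R+2$ into a compact interval $\mathcal I\subset(0,\infty)$ containing $1$. Choose a smooth probability density $\kappa_1$ on $\mathbb T$ whose range contains $\mathcal I$ in its interior. Let $\kappa_0$ be a smooth probability density with compact support in $(\ell,2\ell)$. Put

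$$\kappa(s,y)=\kappa_0(s)\kappa_1(y),\qquad w(s,\cdot)=\int_s^{2\ell}\mathsf H_{u-s}\kappa(u,\cdot)\,du.$$

Then $(\partial_s+\frac a2\partial_y^2)w=-\kappa$ and $w(2\ell,\cdot)=0$. The function $w_0:=w(0,\cdot)=\mathsf H_\ell w(\ell,\cdot)$ has integral one, and it tends uniformly to $\kappa_1$ as $\ell\to0$. Fix $\ell$, the same for all stages, so small that the range of $w_0$ contains $\mathcal I$ in its interior.

The mean of $w_0$ under the density proportional to $e^{\gamma w_0}$ has positive derivative in $\gamma\in\mathbb R$, and its range is $(\min w_0,\max w_0)$. Hence there are positive probability densities $q_\rho$, smooth in $(\rho,y)$ for $\rho$ near $\mathcal I$, with

$$\int_{\mathbb T}q_\rho w_0=\rho,\qquad q_1\equiv1.$$

**First half: tangential sorting.** Let $\vartheta:[0,\ell]\to[0,1]$ be smooth, zero near $0$, and one near $\ell$. Define

$$p_\rho(s,\cdot)=1+\vartheta(s)(\mathsf H_sq_\rho-1),\qquad u_\rho(s,y)=-\frac{\vartheta'(s)}{p_\rho(s,y)}\int_0^y(\mathsf H_sq_\rho-1).$$

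The density $p_\rho$ is positive, $u_\rho$ is periodic in $y$, and

$$\partial_sp_\rho=\tfrac a2\partial_y^2p_\rho-\partial_y(u_\rho p_\rho).$$

Thus the drift $u_\rho$ carries the uniform law at time $0$ to $\mathsf H_\ell q_\rho$ at time $\ell$.

Since $u_1=0$, we can write $u_\rho=(\rho-1)v_\rho$ with $v$ smooth. Since $\rho(x)=1$ on the $i$th axis, Taylor's formula gives $\rho(x)-1=\sum_{j\ne i}x_jc_j(x)$ with $c_j$ smooth. Let $\psi$ be a smooth cutoff, equal to one for $\|x\|\le R+1$ and supported in $\|x\|<R+2$. For $0\le s\le\ell$, set

$$F=\psi(x)\,v_{\rho(x)}(s,y)\sum_{j\ne i}c_j(x)\,(x_je_i-x_ie_j).$$

This field has the form $Kx$ with $K$ skew-symmetric. For $\|x\|\le R+1$, its $i$th component is $u_{\rho(x)}$.

**Second half: coordinatewise damping.** Let $\psi_1\ge0$ be a smooth compactly supported cutoff on $\mathbb R$, equal to one on $[-R-1,R+1]$. Put $z=\theta\psi_1(x_i)m(x_ie_i)x_i$. Choose $\theta$, the same for all stages, so small that $|z\,\partial_yw|\le1/2$. For $\ell\le s\le2\ell$, set

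$$F=f\,e_i,\qquad f=-\frac{z\,\kappa(s,y)}{1-z\,\partial_yw(s,y)}.$$

This field has the form $-\lambda_i(x_i,s,y)x_ie_i$ with $\lambda_i\ge0$.

Lift $Y^i$ to $\mathbb R$. The process $Y^i_s-zw(s,Y^i_s)$ has drift $f(1-z\partial_yw)+z\kappa=0$. Consequently, for $\|x\|\le R+1$,

$$\mathbb E\int_\ell^{2\ell}f\,ds=-z\,\mathbb Ew(\ell,Y^i_\ell)=-z\int_{\mathbb T}q_{\rho(x)}w_0=-z\rho(x)=-\theta m(x)x_i.$$

The second halves of the $d$ stages therefore contribute $-\theta m(x)x$ to $\bar F(x)$. The first halves contribute $\bar K(x)x$, where $\bar K(x)$ is the mean of $\int_0^LK(x,s,Y_s)ds$. ∎

### A.5 Absorbing a Pulse into the Noise

A pulse will move the state by a random amount of order $\delta$. Under synchronous coupling, the fluctuations of $1/\delta$ pulses accumulate to order $\sqrt\delta$. This section constructs a coupling that removes the accumulation. We write $O_2(a)$ for a random variable with $L^2$ norm at most $Ca$.

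We use three published facts.

- For a law $P$ on $\mathbb R^d$, $\mathcal W_2^2(P,\mathcal N(0,vI))\le2v\operatorname{KL}(P\,\|\,\mathcal N(0,vI))$ (Talagrand, 1996).
- The same inequality holds for standard Wiener measure $\mathbb W$, with constant $2$ and the Cameron–Martin distance (Feyel & Üstünel, 2004). In the supremum norm on $[0,L]$, it gives $\mathcal W_2^2(P,\mathbb W)\le2L\operatorname{KL}(P\,\|\,\mathbb W)$.
- For a nonnegative continuous cost on Polish spaces, optimal couplings can be chosen measurably in the marginals (Villani, 2009, Corollary 5.22). This justifies all conditional couplings below.

Let $\eta$ be centered, independent of $N\sim\mathcal N(0,vI)$, and satisfy $\|\eta\|\le a\le\sqrt v$. Let $\eta'$ be an independent copy. The $\chi^2$ divergence of $N+\eta$ from $N$ is $\mathbb Ee^{\langle\eta,\eta'\rangle/v}-1\le a^4/v^2$. As in Zhai (2018), Talagrand's inequality then gives

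$$\mathcal W_2^2(N+\eta,N)\le2a^4/v. \tag{19}$$

Put $\tau=\theta\delta$, with $\delta$ so small that $L\delta^2\le\tau/3$. For a Brownian motion $B$ on $[0,\tau]$, let

$$N=B_{\tau/3},\qquad\Xi_s=\delta^{-1}(B_{\tau/3+\delta^2s}-B_{\tau/3}),\quad0\le s\le L.$$

**Lemma A.5.** *Let $\phi:\mathbb T^d\times C([0,L];\mathbb R^d)\to\mathbb R^d$ be measurable, bounded by $C_0$, and $C_0$-Lipschitz in its first argument. Suppose it has mean zero under the product of the uniform and Wiener measures. Put $\zeta=\delta\phi(\sigma N/\delta,\Xi)$. For small $\delta$, one can couple $B$ with a Brownian motion $\bar B$ so that*

$$\mathbb E\|B_\tau+\zeta-\bar B_\tau\|^2+\mathbb E\big(\|B-\bar B\|_\infty-C\delta\big)_+^2\le C\delta^3. \tag{20}$$

*The constant and the threshold on $\delta$ depend only on $C_0,d,\sigma,L,\theta$.*

*Proof.* Let $N'$ be the increment of $B$ over $[\tau/3+L\delta^2,\tau]$. Its covariance is $vI$ with $\tau/3\le v\le\tau$. The path $B$ is determined by five independent objects: $N$, $\Xi$, $N'$, and the Brownian bridges on the first and last intervals. We build $\bar B$ from the same bridges and a new triple $(\bar N,\bar\Xi,\bar N')$. Everything below is independent of the bridges.

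**Randomizing the phase.** Let $\bar N\sim\mathcal N(0,\frac\tau3I)$. Let $U$ be independent of $\bar N$, with $\sigma U$ uniform on $[-\frac12,\frac12]^d$. By equation 19, we can couple $N$ with this pair so that

$$N=\bar N+\delta U+O_2(\delta^{3/2}).$$

Take $(\Xi,N')$ independent of $(N,\bar N,U)$. Given $\bar N$, the phase $Y=\sigma\bar N/\delta+\sigma U$ is uniform on $\mathbb T^d$. Hence

$$\eta:=\delta U+\delta\phi(Y,\Xi)$$

satisfies $\|\eta\|\le C\delta$ and $\mathbb E[\eta\mid\bar N]=0$. Put $S=N'+\eta$. The Lipschitz bound on $\phi$ gives

$$N+\zeta+N'=\bar N+S+O_2(\delta^{3/2}). \tag{21}$$

**Replacing the last increment.** Apply equation 19 conditionally on $\bar N$. From $(\bar N,S)$ and fresh randomness, we obtain $\bar N'\sim\mathcal N(0,vI)$, independent of $\bar N$, with $S-\bar N'=O_2(\delta^{3/2})$.

**Replacing the noise during the pulse.** Since $\Xi$ is independent of $\bar N$, mutual information satisfies

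$$I(\Xi;\bar N,S)=I(\Xi;S\mid\bar N)\le I(\Xi,U;S\mid\bar N)\le\frac{\mathbb E\|\eta\|^2}{2v}\le C\delta.$$

The second inequality compares the conditional law $\mathcal N(\eta,vI)$ of $S$ given $(\bar N,\Xi,U)$ with the fixed law $\mathcal N(0,vI)$.

The left side is the mean relative entropy of the conditional law of $\Xi$ given $(\bar N,S)$ with respect to $\mathbb W$. Apply the transport inequality on Wiener space to this conditional law, using further fresh randomness. We obtain $\bar\Xi$, with conditional law $\mathbb W$ given $(\bar N,S,\bar N')$, such that $\|\Xi-\bar\Xi\|_\infty=O_2(\delta^{1/2})$.

The variables $\bar N,\bar\Xi,\bar N'$ are independent and have the required laws, so $\bar B$ is a Brownian motion. By equation 21,

$$B_\tau+\zeta-\bar B_\tau=(N+\zeta+N'-\bar N-\bar N')+\delta(\Xi_L-\bar\Xi_L)=O_2(\delta^{3/2}).$$

Because the bridges are shared,

$$\|B-\bar B\|_\infty\le\|N-\bar N\|+\delta\|\Xi-\bar\Xi\|_\infty+\|N'-\bar N'\|\le C\delta+O_2(\delta^{3/2}).$$

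These two estimates give equation 20. ∎

### A.6 Proof of Proposition 3.4

Take $F,L,\theta,\bar K$ and the cutoff $\psi$ from Lemma A.4 and its proof. Let $\tau=\theta\delta$, $t_k=k\tau$, and $s_k=t_k+\tau/3$. Define

$$b(x)=-\alpha x+\big(\psi(x)\Omega(x)-\theta^{-1}\bar K(x)\big)x,$$

$$\mu_\delta(t,x)=b(x)+F_\delta(t,x),\qquad F_\delta(t,x)=\frac1\delta\sum_{k\ge0}F\Big(x,\frac{t-s_k}{\delta^2},\frac x\delta\Big). \tag{22}$$

Then $\mu_\delta\in\mathcal D_{\rm dec}(C/\delta)$, and $b+\bar F/\theta=\bar\mu$ on the ball of radius $R+1$.

**Localization.** Modify $b$ outside this ball so that it is smooth with compact support. For the rest of the proof, $X$ and $\bar X$ have drifts $b+F_\delta$ and $b+\bar F/\theta$. They start at the same point and are driven by $B$ and $\bar B$. We run them to the end of the period containing $T$.

It suffices to show that $\|X-\bar X\|_\infty$ is $O_2(\delta^{1/2})$ when $\bar B=B$, and $O_2(\delta)$ for a suitable $\bar B$. Indeed, suppose that the original $\bar X$ stays in the ball of radius $R$ and that the modified paths are within $\varepsilon<1$ of each other. Then both modified paths equal the original ones, by uniqueness. Equation 7 follows from Chebyshev's inequality.

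The estimates for period $k$ are conditional on the past at time $t_k$, and uniform in $x_k:=X_{t_k}$. Write $\mathbb E_k$ for this conditional expectation. Put

$$N_k=B_{s_k}-B_{t_k},\qquad\Xi_k(s)=\delta^{-1}(B_{s_k+\delta^2s}-B_{s_k}),\qquad\xi_k=\int_{t_k}^{t_{k+1}}F_\delta(t,X_t)\,dt.$$

The integral of $\|F_\delta\|$ over one period is at most $C\delta$.

**Step 1: Freezing the slow variable.** During a pulse, $Y'_s=X_{s_k+\delta^2s}/\delta$ has noise $\sigma\Xi_k$ and drift $F(X,s,Y')+\delta b(X)$. The state $X$ stays within $C\delta(1+\|\Xi_k\|_\infty)$ of $X_{s_k}$. Comparing $Y'$ with the process in equation 18, Grönwall's inequality gives

$$\xi_k=\delta\,\Phi(X_{s_k},X_{s_k}/\delta,\Xi_k)+O_2(\delta^2). \tag{23}$$

**Step 2: The mean displacement.** Let $B'$ be a Brownian motion independent of $\Xi$. For integers $j\ge0$, set

$$\Psi_j(x,y)=\mathbb E\Phi(x,y+\sigma B'_j,\Xi)-\bar F(x).$$

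The function $\Psi_0(x,\cdot)$ has mean zero on the torus. So do its differences in $x$ and the differences of its translates in $y$. Brownian motion on the torus mixes exponentially fast, so the supremum norm and the Lipschitz constant of $\Psi_j$ are at most $Ce^{-cj}$.

On a pulse-free interval $[t,t+\delta^2]$, we have $X_{t+\delta^2}=X_t+\sigma(B_{t+\delta^2}-B_t)+O(\delta^2)$. Therefore

$$\mathbb E\big[\Psi_j(X_{t+\delta^2},X_{t+\delta^2}/\delta)\mid X_t\big]=\Psi_{j+1}(X_t,X_t/\delta)+O(\delta e^{-cj}).$$

Iterate this backward from $s_k$ for $\lfloor\tau/(3\delta^2)\rfloor$ steps. The errors are summable and the final term is $O(e^{-c/\delta})$. Hence $\mathbb E_k\Psi_0(X_{s_k},X_{s_k}/\delta)=O(\delta)$.

Itô's formula also gives $\mathbb E_k\bar F(X_t)=\bar F(x_k)+O(\delta)$ throughout the period. Define

$$d_k=\xi_k-\theta^{-1}\int_{t_k}^{t_{k+1}}\bar F(X_t)\,dt.$$

Since $\tau/\theta=\delta$, equation 23 yields

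$$\|d_k\|\le C\delta,\qquad\|\mathbb E_kd_k\|\le C\delta^2. \tag{24}$$

**Step 3: The fluctuation.** Throughout the period, $X_t=x_k+O_2(\delta^{1/2})$. Since $b$ is Lipschitz,

$$X_{s_k}/\delta=y_k+\sigma N_k/\delta+O_2(\delta^{1/2}),\qquad y_k:=\big(x_k+\tfrac\tau3b(x_k)\big)/\delta.$$

Equation 23 and the Lipschitz bounds on $\Phi$ and $\bar F$ give

$$d_k=\sigma\zeta_k+O_2(\delta^{3/2}),\qquad\zeta_k:=\delta\,\sigma^{-1}\big(\Phi(x_k,y_k+\sigma N_k/\delta,\Xi_k)-\bar F(x_k)\big). \tag{25}$$

Given $x_k$, the variable $\zeta_k$ has the form required in Lemma A.5, with $C_0$ independent of $x_k$ and $\delta$.

**Step 4: Summation.** Define

$$E_t=\int_0^t\big(F_\delta(u,X_u)-\theta^{-1}\bar F(X_u)\big)du+\sigma(B_t-\bar B_t).$$

With the Lipschitz drift $\hat b=b+\bar F/\theta$, we have

$$X_t-\bar X_t=\int_0^t\big(\hat b(X_u)-\hat b(\bar X_u)\big)du+E_t.$$

Grönwall's inequality, applied path by path, gives $\|X-\bar X\|_\infty\le C\|E\|_\infty$.

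Construct $(B,\bar B)$ one period at a time. Given the joint past, draw the two increment paths from the coupling of Lemma A.5 for $\zeta_k$. This can be done measurably in $x_k$, because the left side of equation 20 is the expectation of a continuous cost in $(B,\zeta)$ and $\bar B$. Both conditional marginals are Wiener measure. Hence $B$ and $\bar B$ are Brownian motions, each independent of $X_0$.

By equations 20, 24 and 25, the increment $E_{t_{k+1}}-E_{t_k}$ has conditional mean $O(\delta^2)$ and second moment $O(\delta^3)$. There are $O(1/\delta)$ periods. Summing the means and applying Doob's inequality to the centered increments gives $\max_k\|E_{t_k}\|=O_2(\delta)$.

Within period $k$, equation 20 gives $\|E_t-E_{t_k}\|\le C\delta+\varrho_k$, where $\mathbb E\varrho_k^2\le C\delta^3$. Since $\mathbb E\max_k\varrho_k^2\le\sum_k\mathbb E\varrho_k^2\le C\delta^2$, we conclude that $\|E\|_\infty=O_2(\delta)$.

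If instead $\bar B=B$, the increments of $E$ are the $d_k$, and $E$ moves by at most $C\delta$ within a period. Equation 24 and Doob's inequality then give $\|E\|_\infty=O_2(\delta^{1/2})$. ∎

### A.7 Proofs of Theorems 3.5 and 3.6

For $x\ne0$, define

$$m^\star(x)=-\alpha-\frac{\langle x,\mu^\star(x)\rangle}{\|x\|^2}\ge0,\qquad\Omega^\star(x)=\frac{\mu^\star(x)x^\top-x\mu^\star(x)^\top}{\|x\|^2}.$$

Then $\mu^\star(x)=-(\alpha+m^\star(x))x+\Omega^\star(x)x$.

*Proof of Theorem 3.5.* Continuity and equation 2 force $\mu^\star(0)=0$. Since $\mu^\star$ is locally Lipschitz, $m^\star$ and $\Omega^\star$ are bounded on bounded sets and continuous away from the origin. Mollify both, and add a small positive constant to the first. This gives drifts of the form of equation 6 that converge locally uniformly to $\mu^\star$.

For $n\geq2$, Grönwall's inequality lets us choose one of these drifts so that its synchronous solution stays within $1/n$ of $X^\star$ on the event $\|X^\star\|_\infty\le n$. Apply Proposition 3.4 with $R=n+1$ and $\delta$ small. The resulting decomposed model does not depend on $\nu$, and it satisfies

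$$\mathbb P_\nu(\|X^n-X^\star\|_\infty>2/n)\le1/n+\mathbb P_\nu(\|X^\star\|_\infty>n).$$

By equation 2, the process $\|X_t^\star\|^2+(T-t)\operatorname{tr}(\sigma\sigma^\top)$ is a nonnegative supermartingale. The last probability is therefore at most $(m_0+T\operatorname{tr}(\sigma\sigma^\top))/n^2$. ∎

*Proof of Theorem 3.6.* The law of $X^\star$ is equivalent to $\mathbb W_\nu$. Since $d\ge2$ and $\nu(\{0\})=0$, the target almost surely avoids the origin. Choose $0<R_0<R$ such that $R_0<\|X^\star_t\|<R$ for all $t\le T$ with probability at least $1-\gamma/2$.

Away from the origin, $m^\star$ is smooth and positive and $\Omega^\star$ is smooth. Inside the ball of radius $R_0$, use a smooth cutoff to interpolate them to the constants $1$ and $0$. This gives a drift $\bar\mu$ as in equation 6. When $\bar X$ and $X^\star$ have the same initial point and noise, they coincide on the event just described.

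Apply Proposition 3.4 with $\delta=C/\Lambda$. Take $\varepsilon=\delta\sqrt{2C/\gamma}$ for the constructed coupling and $\varepsilon=\sqrt{2C\delta/\gamma}$ for the synchronous one. This proves both upper bounds. The lower bound in equation 9 follows from Theorem 3.3 whenever $\gamma<c$. ∎

**Neural parameterization.** For fixed $\delta$, write equation 22 in the form of equation 4. The functions $\lambda_i$ and the entries of $K$ are continuous and bounded by $C/\delta$. Approximate the $\lambda_i$ and the entries of $K$ above the diagonal by ReLU networks, uniformly for $t\le T$ and $\|x\|\le R+2$. Clip the outputs to $[0,C/\delta]$ and $[-C/\delta,C/\delta]$ respectively, and complete $K$ by skew-symmetry. The resulting drift has the form of equation 4, with Lipschitz $\lambda_i$ and $K$, and growth constant $O(1/\delta)$.

Since $\mu_\delta$ is Lipschitz in $x$, Grönwall's inequality makes the additional path error arbitrarily small while $X$ stays in the ball of radius $R+1$. Proposition 3.4 and Theorems 3.5 and 3.6 therefore also hold with network coefficients.
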